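# Convex Priors without Karhunen–Loève Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian prior on a Banach space is the sum of its Karhunen–Loève series, and this fact guides the construction and discretization of priors in Bayesian inverse problems. We show that it has no analogue for convex (log-concave) priors. On $C[0,1]$, and on every Banach space without finite cotype, we construct a convex measure with very light tails for which every expansion in uncorrelated linear coefficients diverges almost surely, however the terms are chosen, ordered or grouped. Under this prior, kriging is inconsistent for every design and the best linear (Kalman–Tikhonov) estimator is inconsistent for every linear forward map. The posterior mean remains consistent whenever exact data determine the parameter. The prior is singular with respect to every Gaussian measure and every convex product prior.

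## 1. Introduction

Suppose that an element $u$ of a real Banach space $X$ is to be recovered from data $y=\mathcal G(u)+\eta$. Given a prior $\mu_0$ and a likelihood potential $\Phi$, the Bayesian solution [21] is the posterior

$$\frac{d\mu^y}{d\mu_0}(u)\propto\exp(-\Phi(u;y)).\tag{1.1}$$

To compute with it, one must describe $u$ by finitely many numbers. For a centered Gaussian prior the standard tool is the Karhunen–Loève (KL) expansion

$$u=\sum_{k=1}^\infty \xi_kx_k ,\tag{1.2}$$

where the $\xi_k$ are orthonormal linear statistics of $u$ and $x_k=\mathbb E[\xi_ku]$. This series converges almost surely in the norm of $X$, for every complete choice of the $\xi_k$ ([15], [2, Thm. 3.5.1]). Besov priors [16] are obtained by changing the law of the coefficients in such a series.

Hosseini and Nigam [14] extended the well-posedness theory of (1.1) to convex priors. Their construction of these priors and their discretization by projection both rest on a product structure modelled on (1.2). This leaves open whether convexity itself yields an expansion. Independent coefficients are too much to ask, even in the plane. Uncorrelated coefficients always exist, and they can be found from the covariance alone. In a Hilbert space the resulting series converges. The question concerns spaces such as $C[0,1]$ or $C^1(\mathbb T^2)$, on which nonlinear forward maps are often defined.

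Our main result, Theorem 3.3, gives a negative answer. *On each of these spaces there is a symmetric convex prior for which the partial sums of (1.2) tend to infinity in probability, for every complete orthonormal system $\{\xi_k\}$.* The same holds for every Riesz basis of coefficients. The prior integrates $\exp(\kappa\|u\|_X^2)$ for all $\kappa$, so it satisfies the tail condition of [14] with every constant.

It is easy to make one badly chosen expansion diverge (see Section 4.1). The difficulty is to defeat all of them with a single convex measure. Without convexity, examples follow from work of Fonf, Johnson, Pisier and Preiss [12] on spaces that fail the approximation property. Convex measures are far more constrained. In dimension $n$, their expected norms agree within a factor $C\sqrt{\log n}$ with those of the Gaussian measure having the same covariance [10, 1, 18]. The closest counterexample we know for convex measures is in [7]. It has no admissible shifts and is singular to all Gaussian measures, but it lives on a Hilbert space and therefore has KL expansions.

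Our construction borrows two ideas from Banach space theory. Comparing normalized traces along a chain of overlapping blocks comes from Enflo [11] and Davie [9]. Using random polytopes to rule out all but a few operators comes from Gluskin [13] and Szarek [22]. What we add is a convex measure whose typical samples detect these obstructions.

The following three examples show what is at stake.

**Example 1 (Truncation of the likelihood).** Let $u_N$ be the $N$th partial sum of (1.2), and define $\mu_N^y$ by using $\Phi(u_N;y)$ in (1.1). One expects $\mu_N^y\to\mu^y$ in the Hellinger metric. For our prior there is a bounded Lipschitz forward map for which $\mu^y_N$ converges to the prior instead, whatever expansion is used.

**Example 2 (Kriging).** Given exact measurements $\ell_1(u),\dots,\ell_N(u)$, kriging predicts $u$ by linear regression. For our prior it converges to $u$ for no choice of measurements.

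**Example 3 (The best linear estimator).** Let $y=Au+\sigma\eta$, where $A$ is a bounded linear map into a Hilbert space and $\eta$ is white noise. The best linear estimator of $u$ is given by the Kalman formula, or equivalently by Tikhonov regularization with the prior covariance. For our prior it is inconsistent as $\sigma\to0$, whatever $A$ is.

Section 2 gives conditions that force divergence and does not use convexity. Section 3 realizes these conditions with a convex measure. Section 4 gives a sufficient condition for convergence and then treats the examples.

### 1.1. Key definitions

A Radon probability measure on $X$ is *convex* if and only if all its finite-dimensional continuous linear images are log-concave. In that case $\|u\|_X$ has moments of all orders. Log-concavity is preserved by linear maps and weak limits. These facts are due to Borell [3].

A nonzero real random variable $f$ with a log-concave law satisfies

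$$\mathbb P(|f|\le\theta\|f\|_{L^2})\le C\theta\qquad(\theta>0)\tag{1.3}$$

with a universal $C$ [6]. Hence a sequence of such variables tends to zero in probability only if it does so in $L^2$.

Let $\mu$ be a centered convex measure and $u\sim\mu$. We write $\mathcal L(\mu)$ for the closure of $X^*$ in $L^2(\mu)$, and set $R\xi=\mathbb E[\xi u]\in X$ for $\xi\in\mathcal L(\mu)$. Since $\ell(R\xi)=\langle\ell,\xi\rangle_{L^2}$ for $\ell\in X^*$, the map $R$ is bounded and injective.

For a Hilbert–Schmidt operator $T$ on $\mathcal L(\mu)$ and an orthonormal basis $\{\xi_k\}$, define

$$u_T=\sum_k (T\xi_k)\,R\xi_k .$$

The series converges almost surely because $\sum_k(T\xi_k)^2<\infty$ almost surely. Its sum is characterized by

$$\ell(u_T)=T\ell\qquad(\ell\in X^*).\tag{1.4}$$

If $T$ is the orthogonal projection onto the span of $\xi_1,\dots,\xi_N$, then $u_T$ is the partial sum $u_N$ of (1.2).

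**Definition 1.1.** The measure $\mu$ *has a KL expansion* if, for some orthonormal basis of $\mathcal L(\mu)$, some subsequence of the $u_N$ converges to $u$ in probability. A noncentered measure has a KL expansion if its centered translate has one.

We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $a\otimes b$ for the operator $z\mapsto\langle b,z\rangle a$. The letters $c,C$ denote positive constants that may change between lines.

## 2. Divergence of linear approximations

Fix a large integer $n_0$. Let $H=\bigoplus_{n\ge n_0}H_n$ be a Hilbert space with norm $|\cdot|$ and $\dim H_n=2^n$. We use the overlapping blocks

$$W_n=H_n\oplus H_{n+1},\qquad d_n=\dim W_n=3\cdot2^n,$$

and write $P_n$ for the orthogonal projection onto $W_n$.

**Assumption 1.** For each $n\ge n_0$ there is a set $\mathcal A_n$ of $100d_n$ unit vectors in $W_n$. With $\mathcal A=\bigcup_n\mathcal A_n$, the following hold.

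(i) *(Frame bounds)* For $z\in W_n$, we have $50|z|^2\le\sum_{a\in\mathcal A_n}\langle a,z\rangle^2\le200|z|^2$.

(ii) *(Incoherence)* If $a\in\mathcal A_n$ and $a'$ is any other member of the family, then $|\langle a,a'\rangle|\le2^{-n/3}$.

(iii) *(Sparse matrices)* Let $B=(B_{ab})$ have rows indexed by $\bigcup_{k\ge n/2}\mathcal A_k$ and columns indexed by $\mathcal A_n$. Suppose that $|B_{ab}|\le1$ and that each row and each column has at most $n^3$ nonzero entries. Then

$$\Xi(B):=\sum_{a,b}B_{ab}\,a\otimes b-\frac1{d_n}\Big(\sum_bB_{bb}\Big)P_n$$

satisfies $\|\Xi(B)\|_{HS}\le5\|B\|_{HS}+2\sqrt{d_n}/n$.

Each $H_n$ lies in at most two blocks, so (i) gives

$$\sum_{a\in\mathcal A}\langle a,z\rangle^2\le400|z|^2,\qquad\Big|\sum_{a\in\mathcal A}c_aa\Big|\le20\Big(\sum_a c_a^2\Big)^{1/2}.\tag{2.1}$$

**Assumption 2.** There is a linear map $t\mapsto Z(t)$ from $H$ to centered random variables, with $\mathbb EZ(t)^2\le|t|^2$, and a constant $C_0$ such that the following hold.

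(i) *(Variance)* If $\chi$ is bounded and $C^1$ with $|\chi'|\le1$, and $t_1,\dots,t_m\in H$, then
$$\operatorname{Var}\sum_j\chi(Z(t_j))\le\sup_{|c_j|\le1}\Big|\sum_jc_jt_j\Big|^2 .$$

(ii) *(Light tails along the frame)* For $a\in\mathcal A$ and $r\ge0$, we have $\mathbb P(|Z(a)|>r)\le C_0e^{-\cosh r}$.

(iii) *(Gaussian tails elsewhere)* If $t,v\in H$ and $\sup_{a\in\mathcal A}|\langle a,v\rangle|\le1$, then
$$\mathbb P\big(Z(t)\ge\langle t,v\rangle\big)\ge\tfrac14e^{-C_0|v|^2}.$$

Taking $v=t/|t|$ in (iii) shows that

$$c|t|\le\|Z(t)\|_{L^2}\le|t|.\tag{2.2}$$

By (ii), the maximum of $Z(b)$ over $b\in\mathcal A_n$ is at most of order $\log n$. We now show that the maximum of $Z(Tb)$ is at least of order $\sqrt n$, unless $T$ acts on $W_n$ almost as a scalar. For a bounded operator $T$ on $H$, put

$$\tau_n(T)=\frac{\operatorname{tr}(TP_n)}{d_n},\qquad\Delta_n(T)=\frac{\|(T-\tau_n(T))P_n\|_{HS}}{\sqrt{d_n}}.$$

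**Theorem 2.1.** *Let Assumptions 1 and 2 hold. Given $M\ge1$ and $\delta>0$, there are $c>0$ and $n_1$ such that*

$$\mathbb P\Big(\max_{b\in\mathcal A_n}Z(Tb)\le c\sqrt n\Big)\le2^{-n/2}$$

*whenever $n\ge n_1$, $\|T\|\le M$ and $\Delta_n(T)\ge\delta$.*

*Proof.* After dividing $T$ and $\delta$ by $M$, we may assume $\|T\|\le1$. Write $d=d_n$ and $\tau=\tau_n(T)$. Throughout, $b$ ranges over $\mathcal A_n$, and $n$ is large in terms of $\delta$ and $C_0$ only.

*Step 1: the large frame coefficients carry only part of the mass.* Let $Q$ be the orthogonal projection onto $\bigoplus_{k\ge n/2+1}H_k$. Then $QP_n=P_n$ and $\operatorname{rank}(I-Q)\le2^{n/2+2}$. Set

$$S=\tfrac12Q(T-\tau)P_n,\qquad\rho=\|S\|_{HS}.$$

We have $\|S\|\le1$ and $\langle S,P_n\rangle_{HS}=0$. Moreover

$$\rho^2\ge\tfrac14\delta^2d-\operatorname{rank}(I-Q)\ge\tfrac19\delta^2d .$$

For $a\in\mathcal A$, let $B_{ab}=\langle a,Sb\rangle$ if this number exceeds $1/n$ in absolute value, and let $B_{ab}=0$ otherwise. Because of the factor $Q$, only rows $a\in\mathcal A_k$ with $k\ge n/2$ can be nonzero. By (2.1), each row and column has at most $400n^2\le n^3$ nonzero entries. Assumption 1(iii) therefore gives

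$$\|B\|_{HS}^2=\langle\Xi(B),S\rangle_{HS}\le\big(5\|B\|_{HS}+2\sqrt d/n\big)\rho\le5\|B\|_{HS}\,\rho+\rho^2 .$$

Hence $\|B\|_{HS}\le6\rho$. On the other hand, $\sum_b|Sb|^2\ge50\rho^2$ by Assumption 1(i).

*Step 2: test vectors.* Define $v_b=Sb-\sum_aB_{ab}\,a$. By Step 1,

$$\sum_b\langle Sb,v_b\rangle=\sum_b|Sb|^2-\|B\|_{HS}^2\ge14\rho^2.\tag{2.3}$$

The two inequalities in (2.1) give $|v_b|\le401$. For any $a\in\mathcal A$, Assumption 1(ii) gives

$$|\langle a,v_b\rangle|\le|\langle a,Sb\rangle-B_{ab}|+\sum_{a'\ne a}|B_{a'b}|\,|\langle a,a'\rangle|\le\frac1n+n^32^{-n/6}\le\frac2n .\tag{2.4}$$

Now write $Tb=2Sb+\tau b+(I-Q)Tb$. By (2.4), $\sum_b|\tau\langle b,v_b\rangle|\le200d/n$. Also

$$\sum_b|(I-Q)Tb|\le\big(100d\cdot200\operatorname{rank}(I-Q)\big)^{1/2}\le C2^{3n/4}.$$

Both quantities are $o(d)$, so (2.3) yields $\sum_b\langle Tb,v_b\rangle\ge2\delta^2d$.

Let $J$ be the set of $b$ with $\langle Tb,v_b\rangle\ge\delta^2/100$. The terms outside $J$ contribute at most $\delta^2d$ to the sum, and every term is at most $401$. Thus $|J|\ge\delta^2d/401$.

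*Step 3: one of the variables is large.* Define $s>0$ by $C_0(401s)^2=(n\log2)/8$, and let $h=s\delta^2/100$. Since $s$ is of order $\sqrt n$, (2.4) allows us to use $v=sv_b$ in Assumption 2(iii). We get

$$\mathbb P(Z(Tb)\ge h)\ge\tfrac142^{-n/8}\qquad(b\in J).$$

Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$ that vanishes on $(-\infty,h-2]$ and equals $1$ on $[h,\infty)$. Let $f=\sum_{b\in J}\chi(Z(Tb))$. Then $\mathbb Ef\ge\frac14|J|2^{-n/8}$, while Assumptions 2(i) and 1(i) give $\operatorname{Var}f\le200|J|$. By Chebyshev's inequality,

$$\mathbb P\Big(\max_bZ(Tb)\le h-2\Big)\le\mathbb P(f=0)\le\frac{3200\cdot2^{n/4}}{|J|}\le2^{-n/2}.$$

Since $h-2\ge c\sqrt n$, the theorem follows. ∎

The next two lemmas show that projections and Tikhonov filters cannot be almost scalar on all blocks. This is where the overlap of the blocks is used.

**Lemma 2.2.** *Let $T=T^2$ have finite rank, with $\|T\|\le M$ and $M\ge1$. If $\tau_m(T)\ge1/2$, then $\Delta_n(T)\ge1/(24M)$ for some $n\ge m$.*

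*Proof.* Since $T$ has finite rank, $\tau_n=\tau_n(T)$ tends to zero. Let $n\ge m$ be the last index with $\tau_n\ge1/2$. Suppose that $\Delta_n(T)$ and $\Delta_{n+1}(T)$ are both less than $\delta=1/(24M)$.

Restricting $T-\tau_n$ and $T-\tau_{n+1}$ to $H_{n+1}=W_n\cap W_{n+1}$ gives

$$2^{(n+1)/2}|\tau_n-\tau_{n+1}|\le\delta\big(\sqrt{d_n}+\sqrt{d_{n+1}}\big).$$

Hence $\frac12\le\tau_n\le\frac12+4\delta$, and $\tau_n(1-\tau_n)\ge\frac14-16\delta^2>\frac18$.

However, $(T+\tau_n-1)(T-\tau_n)=\tau_n(1-\tau_n)I$. Multiplying by $P_n$ and taking Hilbert–Schmidt norms gives $\tau_n(1-\tau_n)\le3M\delta=\frac18$, a contradiction. ∎

**Lemma 2.3.** *Let $K$ be injective, positive and of trace class with respect to some equivalent inner product on $H$. Set $S_\lambda=K(K+\lambda)^{-1}$. Then there are $\delta>0$, indices $n_k\to\infty$ and numbers $\lambda_k\to0$ with $\Delta_{n_k}(S_{\lambda_k})\ge\delta$.*

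*Proof.* The function $\lambda\mapsto\tau_n(S_\lambda)$ is continuous, with limit $1$ at zero and limit $0$ at infinity. Choose $\alpha_n>0$ with $\tau_n(S_{\alpha_n})=1/2$. Then

$$d_n/2=\operatorname{tr}(S_{\alpha_n}P_n)\le C\operatorname{tr}(K)/\alpha_n ,$$

so $\alpha_n\le C2^{-n}$. It follows that $\alpha_{n+1}\le\frac23\alpha_n$ for infinitely many $n$.

Fix such an $n$. If $0\le x\le\frac45\alpha_n$, then $x/(x+\alpha_n)\le\frac49$. If $x\ge\frac45\alpha_n$, then $x/(x+\alpha_{n+1})\ge\frac6{11}$. The spectral theorem and the equivalence of the two norms give

$$|(S_{\alpha_n}-\tfrac12)t|^2+|(S_{\alpha_{n+1}}-\tfrac12)t|^2\ge c|t|^2\qquad(t\in H),$$

with $c$ independent of $n$. Summing over an orthonormal basis of $H_{n+1}$, we obtain

$$d_n\Delta_n(S_{\alpha_n})^2+d_{n+1}\Delta_{n+1}(S_{\alpha_{n+1}})^2\ge c\,2^{n+1}.$$

So one of the two values of $\Delta$ exceeds a positive constant independent of $n$. ∎

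## 3. Convex measures satisfying the assumptions

We first obtain the frame by a random choice, and then obtain $Z$ as a Gibbs measure with a convex potential.

**Theorem 3.1.** *If $n_0$ is large enough, there are sets $\mathcal A_n$ satisfying Assumption 1.*

*Proof.* Choose all vectors independently, those of $\mathcal A_n$ uniformly on the unit sphere of $W_n$.

*Properties (i) and (ii).* Write the vectors of $\mathcal A_n$ as $g/|g|$, with $g$ standard Gaussian. The $100d_n\times d_n$ matrix with rows $g$ has all singular values in $[8\sqrt{d_n},12\sqrt{d_n}]$, except with probability $2e^{-d_n/2}$ [8, Thm. II.13]. All the ratios $|g|^2/d_n$ lie in $[4/5,5/4]$, except with probability $Cd_ne^{-cd_n}$. These two events imply (i).

For (ii), only $a'\in\mathcal A_{n-1}\cup\mathcal A_n\cup\mathcal A_{n+1}$ matter. There are at most $C4^n$ pairs, and each fails with probability at most $2\exp(-c2^{n/3})$. Hence, for large $n_0$, (i) and (ii) hold at all levels with probability at least $9/10$.

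*Property (iii), distant rows.* Split $B=B'+B''$, where $B'$ contains the rows with $n/2\le k\le6n$ and $B''$ contains those with $k>6n$. The matrix $B$ has at most $300n^32^n$ nonzero entries.

Consider the Gram matrix of the operators $a\otimes b$ with $B''_{ab}\ne0$. If (ii) holds, the absolute values of its off-diagonal entries in any row sum to at most

$$n^32^{-n/3}+300n^32^n\cdot2^{-2n}\le1 .$$

The first term counts pairs with the same $a$, and the second counts all others. Therefore $\|\Xi(B'')\|_{HS}\le\sqrt2\,\|B''\|_{HS}$.

*Property (iii), nearby rows.* Fix a deterministic $B'$, indexed by the labels of the random vectors. Then

$$\Xi(B')=\sum_{a\ne b}B'_{ab}\,a\otimes b+\sum_bB'_{bb}\,(b\otimes b-P_n/d_n).$$

Each operator in these sums has Hilbert–Schmidt norm at most one. By independence and sign symmetry they are orthogonal in expectation, except for the pairs $a\otimes b$ and $b\otimes a$. Thus $F=\|\Xi(B')\|_{HS}$ satisfies $\mathbb EF^2\le2\|B'\|_{HS}^2$, and so

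$$\mathbb P(F>3\|B'\|_{HS})\le2/9 .$$

Regard $F$ as a function on the product of the spheres of levels between $n/2$ and $6n$, with the Euclidean metric. Let $\Omega$ be the subset on which (i) holds at these levels.

Up to a constant operator, $\Xi(B')=UB'U_n^*$, where $U$ and $U_n$ have the frame vectors as columns. On $\Omega$ both have norm at most $20$, and $\|B'\|\le n^3$ by Schur's test. So $F$ is $40n^3$-Lipschitz on $\Omega$. Extend $F|_\Omega$ to the whole product with the same Lipschitz constant. Since $\frac9{10}-\frac29>\frac12$, the extension has a median at most $3\|B'\|_{HS}$.

On a product of unit spheres of dimensions at least $D$, an $L$-Lipschitz function exceeds its median by $r$ with probability at most $C\exp(-cDr^2/L^2)$. This follows by tensorizing the logarithmic Sobolev inequality [17, Ch. 5]. Here $D\ge2^{n/2}$, and therefore

$$\mathbb P\big(\Omega\cap\{F>3\|B'\|_{HS}+\sqrt{d_n}/n\}\big)\le C\exp(-c\,2^{3n/2}n^{-8}).$$

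At most $\exp(Cn^42^n)$ admissible matrices $B'$ have all entries in $2^{-n}\mathbb Z$. For large $n_0$, the union of the exceptional events over these matrices and all $n\ge n_0$ has probability less than $1/10$.

Rounding an arbitrary admissible $B'$ towards zero onto this grid does not increase $\|B'\|_{HS}$. It changes $\Xi(B')$ by at most $300n^3\le\sqrt{d_n}/n$. Since $3+\sqrt2<5$, all three properties hold with probability at least $4/5$. ∎

**Theorem 3.2.** *Given a family satisfying Assumption 1, there is a symmetric process $Z$ that satisfies Assumption 2 and has log-concave finite-dimensional distributions.*

*Proof.* On $H_{n_0}\oplus\dots\oplus H_{m+1}$, let $\nu_m$ have density proportional to $e^{-V}$, where

$$V(z)=\tfrac12|z|^2+\sum_{n\le m}\ \sum_{a\in\mathcal A_n}\cosh\langle a,z\rangle .$$

This measure is symmetric and log-concave. We verify the three properties for $Z(t)=\langle t,z\rangle$ with $z\sim\nu_m$, with constants independent of $m$.

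Since $\nabla^2V\ge I$, the Brascamp–Lieb inequality [4] gives $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. This proves (i) and the bound $\mathbb EZ(t)^2\le|t|^2$.

Let $a$ be a vector appearing in $V$. The density of $Z(a)$ is $e^{-\cosh s}g(s)$, where $g$ is a marginal of an even log-concave function. Thus $g$ is even and nonincreasing in $|s|$. Consequently $|Z(a)|$ is stochastically smaller than $|\zeta|$, where $\zeta$ has density proportional to $e^{-\cosh s}$. This proves (ii), and it also gives $\mathbb E\cosh Z(a)\le C$.

For (iii), let $\nu_m^v$ be the law of $z-v$. By symmetry, the relative entropy of $\nu_m$ with respect to $\nu_m^v$ is

$$\mathbb E[V(z+v)-V(z)]=\tfrac12|v|^2+\sum_a\mathbb E[\cosh Z(a)]\,(\cosh\langle a,v\rangle-1)\le C|v|^2 .$$

Here we used (2.1) and the bound $\cosh x-1\le x^2$ for $|x|\le1$.

Relative entropy decreases on passing to the partition $\{E,E^c\}$. Hence every event $E$ satisfies

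$$\nu_m(E)\log\frac1{\nu_m^v(E)}\le C|v|^2+\log2 .$$

The choice $E=\{\langle t,z\rangle\ge0\}$ has $\nu_m(E)\ge1/2$ and gives (iii).

Regard the $\nu_m$ as measures on $\prod_nH_n$. They are tight, because every coordinate has second moment at most one. Let $\nu$ be a weak limit point. Under $\nu$, define $Z(t)=\langle t,z\rangle$ for finitely supported $t$. The second moment bound persists, so $Z$ extends to $H$ by continuity in $L^2$.

Symmetry, log-concavity and (i) pass through both limits. So do (ii) and (iii), by the portmanteau theorem: (ii) is an upper bound for an open set and (iii) is a lower bound for a closed set. An arbitrary $v\in H$ is allowed in (iii), because projecting $v$ onto the domain of $\nu_m$ preserves its inner products with the vectors appearing in $V$. ∎

### 3.1. Construction of the prior

**Assumption 3.** The Banach space $X$ does not have finite cotype. By the Maurey–Pisier theorem [19], this is equivalent to $X$ containing a $2$-isomorphic copy of $\ell_\infty^k$ for every $k$.

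Every space containing $c_0$ qualifies. Examples are $C[0,1]$, $C^1(\mathbb T^2)$, the Hölder spaces and $L^\infty$.

Let $G_j$ be the union of the $\mathcal A_n$ with $2^j\le n<2^{j+1}$. There are vectors $e_a\in X$, $a\in\mathcal A$, such that all finite sums satisfy

$$\max_a|c_a|\le\Big\|\sum_ac_ae_a\Big\|_X\le C\sum_j\max_{a\in G_j}|c_a|.\tag{3.1}$$

If $X$ contains $c_0$, take a multiple of its unit vector basis.

In general, choose subspaces $F_j$ that are $2$-isomorphic to $\ell_\infty(G_j)$, one after another. After each choice, fix finitely many functionals of norm one that norm the sum of the chosen subspaces within a factor $2$. Take all later subspaces inside their common kernel. This is possible because a subspace of finite codimension still satisfies Assumption 3. Then $\|f_j\|_X\le4\|\sum_if_i\|_X$ for $f_i\in F_i$, and (3.1) follows after scaling.

By (3.1) and the Hahn–Banach theorem, there are biorthogonal functionals $e_a^*\in X^*$ of norm at most one.

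Fix $0<\beta<1/2$, take $Z$ from Theorem 3.2, and let $\mu_0$ be the law of

$$u=\sum_j\ \sum_{a\in G_j}n(a)^{-\beta}Z(a)\,e_a,\tag{3.2}$$

where $n(a)=n$ for $a\in\mathcal A_n$.

**Theorem 3.3.** *Let $X$ satisfy Assumption 3. Then (3.2) defines a symmetric convex measure $\mu_0$ on $X$, the space $\mathcal L(\mu_0)$ is infinite-dimensional, and the following hold.*

*(i) $\int_X\exp(\kappa\|u\|_X^2)\,d\mu_0(u)<\infty$ for every $\kappa>0$.*

*(ii) Let $T_N$ be finite-rank projections on $\mathcal L(\mu_0)$, not necessarily orthogonal, that converge strongly to the identity. Then $\|u_{T_N}\|_X\to\infty$ in probability.*

*(iii) Let $K$ be an injective positive trace class operator on $\mathcal L(\mu_0)$, and let $S_\lambda=K(K+\lambda)^{-1}$. Then $\|u_{S_{\lambda_k}}\|_X\to\infty$ in probability along some sequence $\lambda_k\to0$.*

*In particular, $\mu_0$ has no KL expansion. For every orthonormal or Riesz basis of $\mathcal L(\mu_0)$, every subsequence of the partial sums is almost surely unbounded.*

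*Proof.* Let $M_j=\max_{a\in G_j}|Z(a)|$. Since $|G_j|\le300\cdot2^{2^{j+1}}$, Assumption 2(ii) gives

$$\mathbb P(M_j>r)\le C\exp(-e^r/4)\qquad(r\ge j+3).$$

Hence $\|M_j\|_{L^p}\le C(j+\log p)$ for $p\ge2$. By (3.1), the $j$th term of (3.2) has norm at most $C2^{-\beta j}M_j$. The series therefore converges almost surely and in $L^p$, with $(\mathbb E\|u\|_X^p)^{1/p}\le C\log p$. This proves (i).

The measure $\mu_0$ is symmetric, and it is Radon because $u$ takes values in a separable subspace. Its finite-dimensional images are limits of log-concave laws, so it is convex.

By (2.2), every $\ell(u)$ with $\ell\in X^*$ equals $Z(t)$ for some $t\in H$. Conversely $e_a^*(u)=n(a)^{-\beta}Z(a)$, and $\mathcal A$ spans a dense subspace of $H$. Thus $Z$ is an isomorphism of $H$ onto $\mathcal L(\mu_0)$. We use it to identify operators on the two spaces. By (1.4),

$$\|u_T\|_X\ge\max_{b\in\mathcal A_n}e_b^*(u_T)=n^{-\beta}\max_{b\in\mathcal A_n}Z(Tb).$$

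So under the hypotheses of Theorem 2.1,

$$\mathbb P\big(\|u_T\|_X\le c\,n^{1/2-\beta}\big)\le2^{-n/2}.\tag{3.3}$$

In (ii), the $T_N$ are bounded by some $M\ge1$, by the uniform boundedness principle. Take $\delta=1/(24M)$ and any $m\ge n_1$. Strong convergence gives $\tau_m(T_N)\ge1/2$ for all large $N$. Lemma 2.2 then supplies an index $n\ge m$ at which (3.3) applies to $T_N$. Therefore

$$\limsup_{N\to\infty}\mathbb P\big(\|u_{T_N}\|_X\le c\,m^{1/2-\beta}\big)\le2^{-m/2}.$$

Letting $m\to\infty$ proves (ii).

The operators $S_\lambda$ are uniformly bounded, so (iii) follows from Lemma 2.3 and (3.3).

Finally, the partial sum projections of a Riesz basis converge strongly to the identity. A sequence tending to infinity in probability is almost surely unbounded, and so is each of its subsequences. ∎

Because oblique projections are allowed in (ii), the obstruction survives a change of density.

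**Corollary 3.4.** *The measure $\mu_0$ is singular with respect to every convex measure $\nu$ on $X$ that has a KL expansion.*

*Proof.* Suppose that $\rho=\mu_0\wedge\nu$ is nonzero. By (1.3) with $\theta$ small, the norms of $L^2(\mu_0)$ and $L^2(\nu)$ are each equivalent to the norm of $L^2(\rho)$ on continuous affine functions.

Let $\bar u$ be the mean of $\nu$, and let $\mathcal L(\nu)$ be the closure of the functions $\ell-\ell(\bar u)$ in $L^2(\nu)$. By the equivalence of norms, $\ell-\ell(\bar u)\mapsto\ell$ extends to an isomorphism $\iota:\mathcal L(\nu)\to\mathcal L(\mu_0)$. Likewise $\ell-\ell(\bar u)\mapsto\ell(\bar u)$ extends to a bounded functional $\varphi$. For all $\xi\in\mathcal L(\nu)$ we have $\iota\xi=\xi+\varphi(\xi)$ $\rho$-almost everywhere.

Let $\sum_k\xi_kx_k$ be a KL expansion of $\nu$, with orthogonal partial sum projections $\Pi_N$. The projections $T_N=\iota\Pi_N\iota^{-1}$ satisfy the hypothesis of Theorem 3.3(ii). By (1.4),

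$$u_{T_N}=\sum_{k\le N}(\iota\xi_k)x_k=\sum_{k\le N}\xi_kx_k+\sum_{k\le N}\varphi(\xi_k)x_k\qquad\rho\text{-a.e.}$$

The last sum is bounded in $N$, because $\{\varphi(\xi_k)\}$ is square summable and the map $R$ of $\nu$ is bounded. The preceding sum converges in $\rho$-measure along a subsequence. This contradicts Theorem 3.3(ii). ∎

The corollary covers all Gaussian measures. It also covers every prior with independent convex coefficients in a Schauder basis, which includes the Besov priors and the series priors of [14]. Thus $\mu_0$ cannot even arise as a posterior from one of these priors.

## 4. Practical considerations and examples

### 4.1. A sufficient condition for convergence

Divergence is possible only for priors that are hard to approximate in the norm of $X$. For a centered convex measure, define

$$a_N=\inf\{\mathbb E\|u-Lu\|_X:\ L:X\to X\text{ bounded and linear},\ \operatorname{rank}L\le N\}.$$

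We use the following known comparison. If $w$ is a centered log-concave vector in an $r$-dimensional normed space and $g$ is the centered Gaussian vector with the same covariance, then

$$\frac{c}{\sqrt{\log(er)}}\,\mathbb E\|g\|\le\mathbb E\|w\|\le C\sqrt{\log(er)}\;\mathbb E\|g\|.\tag{4.1}$$

It combines results of Eldan and Lehec [10], Bizeul and Klartag [1], and Letwin [18]; see also [5, Cor. 1.3]. It was not needed in Sections 2 and 3.

**Theorem 4.1.** *If a centered convex measure satisfies $\sum_Na_N/N<\infty$, then $\mathbb E\|u-u_N\|_X\to0$ for every orthonormal basis of coefficients.*

*Proof.* By monotonicity, $\sum_j2^ja_{2^{2^j}}<\infty$. Taking differences of nearly optimal operators, we can write $u=\sum_jD_ju$ in $L^1$, where

$$\operatorname{rank}D_j\le2^{2^j+1},\qquad\sum_j2^j\,\mathbb E\|D_ju\|_X<\infty .$$

Write $D_ju=\sum_i\ell_i(u)z_i$. For a contraction $T$ on $\mathcal L(\mu)$, set $w_j(T)=\sum_i(T\ell_i)z_i$. This is a centered log-concave vector in the range of $D_j$, and its covariance is at most that of $D_ju$. Gaussian expected norms increase with the covariance, so (4.1) gives

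$$\mathbb E\|w_j(T)\|_X\le C2^j\,\mathbb E\|D_ju\|_X .$$

Let $\Pi_N$ be the partial sum projections. By (1.4), $u-u_N=\sum_jw_j(I-\Pi_N)$. Each term tends to zero in $L^1$, and dominated convergence completes the proof. ∎

So the rate $a_N\le C(\log N)^{-1-\varepsilon}$ is enough. Truncating (3.2) shows that our prior has $a_N\le C(\log N)^{-\beta}\log\log N$, where $\beta$ can be any number below $1/2$.

The rate $1/\log N$ does not suffice in Theorem 4.1. Let $U_k$ be uniform and $E_k$ Laplace, all independent, centered and of unit variance. In $c_0$, consider

$$u=\sum_{k\ge2}\Big(\frac{U_k}{\log k}\,e_{2k}+2^{-k}E_k\,e_{2k+1}\Big).$$

Here $a_N\le C/\log N$. In each dyadic block of indices, list the coefficients $(U_k+E_k)/\sqrt2$ first and the coefficients $(U_k-E_k)/\sqrt2$ afterwards. The first half of a block contributes coordinates $(U_k+E_k)/(2\log k)$, whose maximum does not tend to zero. This expansion diverges, although the obvious one converges.

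In the remaining subsections, $\mu_0$ is the prior of Theorem 3.3.

### 4.2. Example 1: Truncation of the likelihood

Take $\mathcal G(u)=\exp(-\|u\|_X)$ and $\Phi(u;y)=\frac12(y-\mathcal G(u))^2$ for $y\in\mathbb R$. The forward map is bounded and Lipschitz, so the problem is well-posed by [14].

**Corollary 4.2.** *For every $y$ and every orthonormal basis of $\mathcal L(\mu_0)$, the measures $\mu^y_N$ converge to $\mu_0$ in the Hellinger metric, and $\mu_0\ne\mu^y$.*

*Proof.* By Theorem 3.3(ii), $\Phi(u_N;y)\to y^2/2$ in probability. The densities $d\mu_N^y/d\mu_0$ are uniformly bounded and tend to $1$ in probability. This gives the first claim.

If $\mu^y=\mu_0$, then $\Phi(\cdot\,;y)$ is constant on the support of $\mu_0$, so the norm takes at most two values there. This is impossible, since the support is convex and contains both $0$ and a nonzero point. ∎

The failure can be repaired nonlinearly. The martingale $\mathbb E[u\mid\xi_1,\dots,\xi_N]$ converges to $u$ almost surely and in $L^1$ [20, Ch. 1]. Using it in place of $u_N$ gives a consistent approximation whenever $\Phi(\cdot\,;y)$ is continuous and bounded below. For independent coefficients the two approximations coincide.

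### 4.3. Example 2: Kriging

The kriging predictor based on a finite set of functionals is $u_T$, where $T$ is the orthogonal projection onto their span in $\mathcal L(\mu_0)$.

**Corollary 4.3.** *No sequence of kriging predictors converges to $u$ in probability. If $\ell_1,\ell_2,\ldots\in X^*$ separate the points of $X$, then the predictor based on $\ell_1,\dots,\ell_N$ tends to infinity in probability, while the posterior mean converges to $u$ in $L^1$.*

*Proof.* Suppose $u_{T_N}\to u$ in probability. Then (1.3) and (1.4) give $T_N\ell\to\ell$ in $L^2$ for all $\ell\in X^*$. Hence $T_N\to I$ strongly, contradicting Theorem 3.3(ii).

Now let the $\ell_k$ separate points. If $\xi$ is orthogonal to all of them, then $R\xi=0$, so $\xi=0$. Their span is therefore dense, and Theorem 3.3(ii) applies. They also generate the Borel sets of the separable support of $\mu_0$, so martingale convergence gives the last claim. ∎

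On $C[0,1]$ this applies to point evaluations along any dense sequence of sites.

### 4.4. Example 3: The best linear estimator

Let $Y$ be a separable Hilbert space and $A:X\to Y$ a bounded linear map. Let $y=Au+\sigma\eta$, where $\eta$ is Gaussian white noise on $Y$, independent of $u$. The operator $\Lambda=AR$ is Hilbert–Schmidt, since $\|\Lambda\|_{HS}^2=\mathbb E\|Au\|_Y^2$. The estimator

$$\hat u_\sigma=R\Lambda^*(\Lambda\Lambda^*+\sigma^2)^{-1}y$$

is therefore a well-defined random element of $X$. For every $\ell\in X^*$, the variable $\ell(\hat u_\sigma)$ has the least mean square error among linear predictors of $\ell(u)$.

**Corollary 4.4.** *There is no $A$ for which $\hat u_\sigma\to u$ in probability as $\sigma\to0$. If $A$ is injective, then $\|\hat u_{\sigma_k}\|_X\to\infty$ in probability along some sequence $\sigma_k\to0$, while the posterior mean converges to $u$ in $L^1$ as $\sigma\to0$.*

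*Proof.* Let $K=\Lambda^*\Lambda$ and $\lambda=\sigma^2$. Then $\hat u_\sigma=u_{S_\lambda}+w_\sigma$, where $w_\sigma$ is centered Gaussian and independent of $u$. It satisfies

$$\mathbb E\,\ell(w_\sigma)^2=\langle\lambda K(K+\lambda)^{-2}\ell,\ell\rangle_{L^2}\le\tfrac14\|\ell\|_{L^2}^2\le C\|\ell\|_{X^*}^2 .$$

If $K$ is not injective, then $S_\lambda\ell$ fails to converge to $\ell$ in $L^2$ for some $\ell\in X^*$. By (1.3), the estimator is inconsistent.

Suppose that $K$ is injective, as it is when $A$ is. Conditionally on $u$, apply a norming functional of $u_{S_\lambda}$ to $\hat u_\sigma$. This gives

$$\mathbb P\big(\|\hat u_\sigma\|_X\le\|u_{S_\lambda}\|_X-r\big)\le C/r^2 ,$$

and divergence follows from Theorem 3.3(iii).

For the posterior mean, realize the data as $y_\sigma=Au+W(\sigma^2)$, with $W$ a cylindrical Brownian motion. Conditioning $u$ on $y_\sigma$ is the same as conditioning on all $y_{\sigma'}$ with $\sigma'\ge\sigma$. These $\sigma$-algebras increase as $\sigma$ decreases. Their limit determines $Au$, and hence $u$ when $A$ is injective. Martingale convergence completes the proof. ∎

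## 5. Closing remarks

Convexity carries the well-posedness theory of Gaussian priors over to a much larger class, but it does not carry over their linear approximation theory. For one convex prior, every KL truncation, every kriging design and every Kalman–Tikhonov estimator fails, while the corresponding conditional expectations converge.

The result has two limits. First, the divergence we establish is slow, and by Theorem 4.1 the KL expansions of a prior with a polynomial approximation rate always converge. We do not know whether a rate $(\log N)^{-\beta}$ with $1/2\le\beta\le1$ guarantees that at least one of them converges.

Second, the result concerns approximations adapted to the covariance. If $X$ has a Schauder basis, its coordinate projections still converge, with correlated coefficients. We have not determined whether every convex measure on an arbitrary Banach space satisfies $a_N\to0$.

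## References

[1] P. Bizeul and B. Klartag, *Distances between non-symmetric convex bodies: optimal bounds up to polylog factors*, preprint, 2025.

[2] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[3] C. Borell, *Convex measures on locally convex spaces*, Ark. Mat. 12 (1974), 239–252.

[4] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal. 22 (1976), 366–389.

[5] S. Brazitikos, *A quantitative reverse Hargé inequality and applications in convex geometry*, arXiv:2612.43060.

[6] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. 8 (2001), 233–248.

[7] *Closability of Dirichlet forms and Rademacher's theorem for log-concave measures in Banach spaces*, arXiv:2612.16454.

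[8] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.

[9] A. M. Davie, *The approximation problem for Banach spaces*, Bull. London Math. Soc. 5 (1973), 261–266.

[10] R. Eldan and J. Lehec, *Bounding the norm of a log-concave vector via thin-shell estimates*, arXiv:1306.3696.

[11] P. Enflo, *A counterexample to the approximation problem in Banach spaces*, Acta Math. 130 (1973), 309–317.

[12] V. P. Fonf, W. B. Johnson, G. Pisier and D. Preiss, *Stochastic approximation properties in Banach spaces*, Studia Math. 159 (2003), 103–119.

[13] E. D. Gluskin, *Finite-dimensional analogues of spaces without a basis*, Dokl. Akad. Nauk SSSR 261 (1981), 1046–1050.

[14] B. Hosseini and N. Nigam, *Well-posed Bayesian inverse problems: priors with exponential tails*, SIAM/ASA J. Uncertain. Quantif. 5 (2017), 436–465.

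[15] K. Itô and M. Nisio, *On the convergence of sums of independent Banach space valued random variables*, Osaka J. Math. 5 (1968), 35–48.

[16] M. Lassas, E. Saksman and S. Siltanen, *Discretization-invariant Bayesian inversion and Besov space priors*, Inverse Probl. Imaging 3 (2009), 87–122.

[17] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[18] B. Letwin, *The KLS constant is $O(\log^{1/4}n)$*, arXiv:2607.24164.

[19] B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math. 58 (1976), 45–90.

[20] G. Pisier, *Martingales in Banach Spaces*, Cambridge University Press, 2016.

[21] A. M. Stuart, *Inverse problems: a Bayesian perspective*, Acta Numer. 19 (2010), 451–559.

[22] S. J. Szarek, *The finite dimensional basis problem with an appendix on nets of Grassmann manifolds*, Acta Math. 151 (1983), 153–179.
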